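# Beneath the Average: Gradient Descent Hides an Optimally Robust Network Inside a Non-Robust One

Claude

*Autonomous unpublished manuscript*

## Abstract

On data with $k$ orthogonal clusters in $\mathbb R^d$, gradient descent drives each neuron of a two-layer ReLU network toward the average of the cluster centers of its class. The trained network has $\ell_2$ robust radius $\sqrt{d/k}$, although $\sqrt{d/2}$ is possible. In this work, we ask what remains when the average is subtracted. In a high-dimensional regime with small initialization, we prove that what remains is an optimally robust network. Specifically, subtracting from each neuron the mean of the neurons with the same output sign gives radius $\Omega(\sqrt d)$ at width $\Theta(k)$, and $(1-o(1))\sqrt{d/2}$ at width $\omega(k)$. The operation uses no data, no cluster labels and no retraining. It works because the neurons of each sign fill a tiny cube whose edges are the individual features of their own class. We also determine, up to a constant factor, the largest radius that any procedure can obtain from the trained weights alone, as a function of the width and the initialization scale. The better of the trained network and its centered version attains it.

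## 1 Introduction

Neural networks with high test accuracy can often be fooled by very small changes to their inputs (Szegedy et al., 2014). One explanation lies in the training algorithm. Vardi et al. (2022) and Frei et al. (2023) proved that gradient flow selects non-robust two-layer ReLU networks on data for which robust ones exist.

Li, Pan, Lyu and Li (2025) identified a mechanism behind this failure, which they call *feature averaging*. When each class is a union of orthogonal clusters, gradient descent aligns all neurons of one sign with the average of that class's cluster centers. The average suffices for clean classification, but it costs a factor $\sqrt k$ in robustness. Remedies for this data model change the training problem: Li et al. supply cluster labels, and Min and Vidal (2024, 2025) change the activation.

In this paper, we ask whether the averaged network has really lost the individual features:

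> *Can a robust classifier be recovered from the weights of the non-robust one?*

We show that it can, by subtracting the average neuron. We call this operation *neuron centering*. The resulting network lies entirely within the error term of the feature-averaging theorem.

Our contributions are as follows.

1. (Section 4.1) We characterize the deviations of the neurons from their mean, uniformly over all times $T\ge d$. Apart from the initialization, they are approximately uniform samples from a cube spanned by the features of their own class (Theorem 4.4).
2. (Section 4.2) We prove that the centered network is robust. At large width it reaches the optimal radius, including the constant, and the inputs that excite it most are the individual features (Theorem 4.5).
3. (Section 4.3) We prove a matching limit on all procedures that see only the trained weights (Theorem 4.6). This identifies when feature averaging can be undone and when it cannot.

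## 2 Related Work

**Implicit Bias and Feature Learning.** Under small initialization, ReLU neurons tend to condense onto a few directions (Maennel et al., 2018). We study the differences between neurons that have condensed onto the same direction. That one gradient step exposes features through the initial activation pattern is a known idea (Daniely and Malach, 2020; Damian et al., 2022). Here the main issue is which of those features survive the rest of training. Our control of the loss derivatives adapts the balancing argument of Chatterji and Long (2021), Kou et al. (2023) and Li et al. (2025).

**Information Hidden in Trained Networks.** Yang et al. (2023) found that nearly collapsed representations retain fine-grained class structure. Haim et al. (2022) reconstructed training examples from weights. Walter et al. (2022) obtained some robustness from standard features by adversarial fine-tuning. Subtracting a common mean is also a known way to improve word embeddings (Mu and Viswanath, 2018). We know of no earlier robustness guarantee for a data-free edit of a provably non-robust trained network. The two obstacles in our bounds, small width and leftover initialization, appear in other settings in Bubeck et al. (2021) and Melamed et al. (2023).

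**Comparisons with Frei et al. (2023), Li et al. (2025) and Min and Vidal (2025).**

1. Frei et al. study the limiting direction of the weights, and Li et al. describe the weights up to an error $o(d^{-1/2})$. Our centered neurons have norm $O(d^{-3/2})$, so neither description detects them.
2. Li et al. prove radius $\sqrt d/10$ using cluster labels and a softmax output. Min and Vidal identify the optimal radius and attain it by gradient flow with a polynomial ReLU. We attain it from an unmodified run of gradient descent with ReLU, binary labels and Gaussian initialization. We also treat widths far below $k$ and prove a converse.
3. We need the dimension to exceed a power of the sample size. Frei et al. and Li et al. allow more samples than dimensions.

## 3 Problem Setup

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $z_+=\mathrm{ReLU}(z)$. The standard Gaussian distribution function and density are $\Phi$ and $\phi$. Asymptotic notation refers to $k\to\infty$, and hidden constants may depend on the balance constant $c$ below. All estimates are uniform in the training time.

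### 3.1 Data Distribution

We use the model of Li et al. (2025).

**Definition 3.1 (Multi-Cluster Data).** Let $\mu_1,\dots,\mu_k\in\mathbb R^d$ be orthogonal vectors of norm $\sqrt d$. Partition $[k]$ into $J_+$ and $J_-$ with $c^{-1}\le|J_+|/|J_-|\le c$, and set $y^{(j)}=s$ for $j\in J_s$. A sample from $\mathcal D$ is $(x,y)=(\mu_j+\xi,\,y^{(j)})$, where $j$ is uniform on $[k]$ and $\xi\sim\mathcal N(0,I_d)$ is independent of $j$.

### 3.2 Neural Network Learner

**Network Architecture.** Write $\bar x=(x,1)$ and $\bar\xi=(\xi,1)$. Features and perturbations are embedded in $\mathbb R^{d+1}$ by appending a zero. With neurons $\theta_{s,r}=(w_{s,r},b_{s,r})$, the network is
$$f_\theta(x)=\frac1m\sum_{r=1}^m\langle\theta_{+,r},\bar x\rangle_+-\frac1m\sum_{r=1}^m\langle\theta_{-,r},\bar x\rangle_+ .$$

**Training Objective and Gradient Descent.** We draw $n$ independent samples $(x_i,y_i)$ and initialize the neurons independently from $\mathcal N(0,\sigma^2I_{d+1})$. We run gradient descent with step size $\eta$ on $\frac1n\sum_i\log(1+e^{-y_if_\theta(x_i)})$, using $\mathrm{ReLU}'(z)=\mathbb 1(z\ge0)$.

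**Robust Accuracy.** The $\delta$-robust accuracy of $f$ is the probability over $(x,y)\sim\mathcal D$ that $\operatorname{sgn}f(x+\rho)=y$ for all $\|\rho\|\le\delta$. We call $f$ *$\delta$-robust* if this probability is at least $1-\exp(-\Omega(\log^2d))$.

**The Optimal Radius.** No classifier is $\sqrt{d/2}$-robust (cf. Min and Vidal, 2025). Indeed, couple a positive and a negative sample by giving them the same noise. They are $\sqrt{2d}$ apart, and their midpoint is misclassified for one of them. The robust error is therefore at least $1/(1+c)$.

## 4 Main Results

### 4.1 Individual Features Survive Beneath the Average

**Definition 4.1 (Centered Network).** The centered network at time $T$ is $\tilde f=f_{\tilde\theta}$, where
$$\tilde\theta_{s,r}=\theta^{(T)}_{s,r}-\frac1m\sum_{r'=1}^m\theta^{(T)}_{s,r'} .$$

**Assumption 4.2 (Hyper-Parameters).** We assume
$$m\ge\log^2k,\qquad n\ge(k+m)^7,\qquad d\ge n^3,\qquad 0<\sigma\le\eta\le d^{-2}.$$

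The results depend on three derived quantities:
$$\kappa=\frac{\eta}{2mk},\qquad \chi=\frac\sigma\kappa,\qquad \delta_{\rm cen}=\sqrt{\frac{dm}{m+k+\chi^2}} .$$
Here $\kappa$ is the scale of one gradient step along one feature, and $\chi$ measures the initialization against it.

**Remark 4.3 (Discussion of Hyper-Parameters).** The choice $m=k$, $n=(2k)^7$, $d=n^3$, $\eta=d^{-2}$ also satisfies the assumptions of Li et al. Their stated range allows larger $\sigma$ than ours. Their proof bounds the initial pre-activations by $\eta\sqrt d/(nm)$, which corresponds to $\chi=o(1)$. We have not optimized the exponents.

Let $\Theta_s^{(t)}$ be the matrix with rows $\theta_{s,r}^{(t)}$. Put $H=I_m-\mathbf 1\mathbf 1^\top/m$ and $\tilde\Theta_s=H\Theta_s^{(T)}$. The variables
$$U_{s,r,j}=\Phi\big(\langle w^{(0)}_{s,r},\mu_j\rangle/(\sigma\sqrt d)\big)$$
are independent and uniform on $[0,1]$. Let $V_s=(U_{s,r,j}-\frac12)_{r\in[m],\,j\in J_s}$, and let $M_s$ have rows $\mu_j$, $j\in J_s$.

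**Theorem 4.4.** *Under Assumption 4.2, with probability $1-o(1)$, the following hold for all $T\ge d$ and both signs $s$.*

1. *The neurons average the features: for some $\Lambda=\Lambda^{(T)}>0$, independent of $s$, and all $r$,*
$$\Big\|\theta^{(T)}_{s,r}-\Lambda\sum_{j\in J_s}\mu_j\Big\|=o(\Lambda\sqrt d).$$
2. *Their deviations fill a cube spanned by the features of class $s$:*
$$\tilde\Theta_s=H\Theta_s^{(0)}+\kappa HV_sM_s+E_s,$$
*where $\|E_s\|=o\big(\kappa\sqrt{d(m+k)}\big)$ and $\max_{j\in[k]}\|E_s\mu_j\|_\infty=o(\kappa d)$.*

The first item is the phenomenon found by Li et al., included for comparison in our parameter range. The second item describes its error term.

### 4.2 Neuron Centering Achieves Optimal Robustness

**Theorem 4.5.** *Fix $\alpha\in(0,1)$. Under Assumption 4.2, with probability $1-o(1)$, the following hold for all $T\ge d$.*

1. *The trained network is $(1-\alpha)\sqrt{d/k}$-robust, but its robust accuracy at radius $(1+\alpha)\sqrt{d/k}$ is at most $\exp(-\Omega(\log^2d))$.*
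2. *The centered network is $c_0\delta_{\rm cen}$-robust, for a constant $c_0>0$.*
3. *If $k+\chi^2=o(m)$, the centered network is $(1-\alpha)\sqrt{d/2}$-robust.*
4. *If $k+\chi^2=o(m)$, the maximum of $s\tilde f$ on the sphere $\|x\|=\sqrt d$ is $(1+o(1))\kappa d/8$. A point of the sphere attains it up to a factor $1-o(1)$ if and only if it lies within $o(\sqrt d)$ of $\pm\mu_j$ for some $j\in J_s$.*

*If we center $\theta^{(T)}-\theta^{(0)}$ instead of $\theta^{(T)}$, items 2–4 hold with $\chi$ replaced by $0$.*

For $\chi=O(1)$, item 2 gives radius $\Omega(\sqrt{d\min\{1,m/k\}})$. No network of this width has a radius of larger order, however it is trained. To see this, let $\Pi$ project onto the span of its weight vectors. The attack $x\mapsto x-\Pi x$ makes the output constant, and $\mathbb E\|\Pi x\|^2\le 2md/k+2m$.

### 4.3 No Data-Free Repair Does Better

A *data-free repair* is any measurable map $\mathcal R$ that takes the trained weights and an input and returns a label. It may depend on $J_\pm$ and all hyper-parameters, and its computation is unrestricted. To keep the features from being built into $\mathcal R$, we draw them at random.

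**Theorem 4.6.** *Let $(\mu_j)$ be a uniformly random orthogonal frame with norms $\sqrt d$, and put*
$$\delta^*=\max\big\{\sqrt{d/k},\ \delta_{\rm cen}\big\}.$$
*For every $\alpha>0$ there is a constant $C$ with the following property. Under Assumption 4.2, for large $k$, every $T\ge d$ and every data-free repair, the expected $C\delta^*$-robust accuracy of $\mathcal R(\theta^{(T)},\cdot)$ is at most $\max_s|J_s|/k+\alpha$.*

Beyond radius $C\delta^*$, no repair does much better than a constant prediction. By Theorem 4.5, the better of $f_{\theta^{(T)}}$ and $\tilde f$ is $\Omega(\delta^*)$-robust.

For example, take $m=\Theta(k)$. If $\sigma=O(\eta k^{-3/2})$, centering recovers the whole factor $\sqrt k$. If $\sigma=\Omega(\eta/k)$, the trained weights alone allow only a constant-factor gain. Keeping a copy of the initialization restores the full gain.

## 5 Analysis of Training Dynamics

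This section outlines the argument. Complete proofs are in the appendices.

### 5.1 Separating the Common Drift

Let $q_i^{(t)}=y_if_{\theta^{(t)}}(x_i)$ and $\beta_i^{(t)}=\frac{\eta}{nm}(1+e^{q_i^{(t)}})^{-1}$. Gradient descent reads
$$\theta^{(t+1)}_{s,r}=\theta^{(t)}_{s,r}+\sum_i sy_i\,\beta_i^{(t)}\,\mathbb 1\big(\langle\theta^{(t)}_{s,r},\bar x_i\rangle\ge0\big)\,\bar x_i. \tag{1}$$
For a neuron of sign $s$, call sample $i$ *own* if $y_i=s$ and *opposite* otherwise. Call it *active* if its indicator in (1) equals one.

The first step adds approximately $\kappa\sum_j sy^{(j)}U_{s,r,j}\mu_j$. At that point the neurons spread equally along the features of both classes, and centering gives no margin at scale $\kappa d$. From then on every own sample is active, so all neurons of sign $s$ receive the same drift
$$D_s^{(t)}=\sum_{p:\,y_p=s}\beta_p^{(t)}\bar x_p .$$
Only the opposite samples can change the differences between them.

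### 5.2 Two Key Techniques for the Opposite Samples

**Key Technique 1: Identifying the Samples That Reactivate.** The drift correlates slightly with the noise of opposite samples and eventually reactivates some of them. We identify these samples explicitly (Proposition A.2). They form a set $B$ that is the same for all neurons of sign $s$ and contains between $\sqrt{\log n}$ and $\log^4n$ samples from each opposite cluster.

**Key Technique 2: Controlling Oscillations at the ReLU Kink.** The samples in $B$ keep switching on and off. A shifted quadratic potential shows that their pre-activations stay near zero for all $T\ge d$ (Lemma B.5).

### 5.3 Proof Sketch of Theorems 4.4 and 4.5

**Step 1: Training acts on the deviations as one projection.** Up to a small error, all steps after the first project the deviations orthogonally to $\operatorname{span}\{\bar x_i:i\in B\}$.

**Step 2: The projection erases the opposite features.** Averaging the samples of $B$ within a cluster approximates its center. Opposite features therefore lie close to this span, while own features are almost orthogonal to it.

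**Step 3: The centered network compares two norms.** The centered pre-activations of each sign sum to zero, so
$$\tilde f(x)=\frac1{2m}\big(\|\tilde\Theta_+\bar x\|_1-\|\tilde\Theta_-\bar x\|_1\big). \tag{2}$$
A margin bound and a Lipschitz bound give the radius $\Omega(\delta_{\rm cen})$. A sharp Khintchine inequality for uniform variables gives the optimal constant.

## 6 Conclusion

In this model, feature averaging hides the individual features without destroying them. When the initialization is small enough, one subtraction recovers an optimally robust network. Our analysis assumes $d\ge n^3$, $\sigma\le\eta$ and a fixed second layer, and it does not cover gradient flow. The deviations are tiny, so the weights must be stored with high precision. Whether a similar repair helps deep networks on real data remains open.

## References

- S. Bubeck, Y. Li, D. Nagaraj. A law of robustness for two-layers neural networks. COLT 2021.
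- N. Chatterji, P. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. JMLR 2021.
- A. Damian, J. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT 2022.
- A. Daniely, E. Malach. Learning parities with neural networks. NeurIPS 2020.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- S. Frei, G. Vardi, P. Bartlett, N. Srebro. The double-edged sword of implicit bias. NeurIPS 2023.
- N. Haim, G. Vardi, G. Yehudai, O. Shamir, M. Irani. Reconstructing training data from trained neural networks. NeurIPS 2022.
- H. König, S. Kwapień. Best Khintchine type inequalities for sums of independent, rotationally invariant random vectors. Positivity, 2001.
- Y. Kou, Z. Chen, Y. Chen, Q. Gu. Benign overfitting in two-layer ReLU convolutional neural networks. ICML 2023.
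- R. Latała, K. Oleszkiewicz. A note on sums of independent uniformly distributed random variables. Colloq. Math., 1995.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- B. Li, Z. Pan, K. Lyu, J. Li. Feature averaging: An implicit bias of gradient descent leading to non-robustness in neural networks. ICLR 2025; arXiv:2410.10322.
- H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv, 2018.
- O. Melamed, G. Yehudai, G. Vardi. Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. NeurIPS 2023.
- H. Min, R. Vidal. Can implicit bias imply adversarial robustness? ICML 2024.
- H. Min, R. Vidal. Gradient flow provably learns robust classifiers for orthonormal GMMs. ICML 2025.
- J. Mu, P. Viswanath. All-but-the-top: Simple and effective postprocessing for word representations. ICLR 2018.
- C. Szegedy et al. Intriguing properties of neural networks. ICLR 2014.
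- G. Vardi, G. Yehudai, O. Shamir. Gradient methods provably converge to non-robust networks. NeurIPS 2022.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- N. Walter, D. Stutz, B. Schiele. On fragile features and batch normalization in adversarial training. arXiv:2204.12393, 2022.
- Y. Yang, J. Steinhardt, W. Hu. Are neurons actually collapsed? On the fine-grained structure in neural representations. ICML 2023.

## A Preliminary Properties

Throughout, $k$ is sufficiently large. Let $j(i)$ be the cluster of sample $i$, and let $I_j=\{i:j(i)=j\}$. Set
$$L=\log n,\quad N=\frac nk,\quad \epsilon=\frac L{\sqrt N},\quad \Delta=L\sqrt d,\quad \beta=\frac\kappa N=\frac{\eta}{2nm},\quad \gamma=\frac1{kL^4}.$$
The notation $\tilde O$ hides powers of $L$, and vector-valued error terms are measured in norm. Since $N\ge n^{6/7}$, Assumption 4.2 gives, for every fixed $C$,
$$\epsilon(k+m)^{5/2}L^C=o(1),\quad n\Delta\le\epsilon d,\quad \chi\le2mk,\quad \sigma\Delta\le\epsilon\kappa d,\quad 2\kappa d\le d^{-1}\le\epsilon. \tag{3}$$

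### A.1 Properties of the Training Dataset

**Proposition A.1.** *Let $v_s=\sum_{p:y_p=s}x_p$. With probability $1-o(1)$:*

1. *$\big||I_j|-N\big|\le\epsilon N$ for all $j$.*
2. *$|\langle\bar\xi_i,\bar\xi_p\rangle-d\,\mathbb 1(i=p)|\le\Delta/3$ and $|\langle\bar\xi_i,\mu_j\rangle|\le\Delta/3$ for all $i,p,j$. In particular, the Gram matrix of the $\bar\xi_i$ has norm at most $2d$, and*
$$\big|\langle\bar x_i,\bar x_p\rangle-d\,\mathbb 1(j(i)=j(p))-d\,\mathbb 1(i=p)\big|\le\Delta. \tag{4}$$
3. *$\|v_s\|=\Theta(N\sqrt{kd})$, and $|\langle v_s,\mu_j\rangle|\le L\sqrt{nd}$ for $j\in J_{-s}$.*

*Proof.* By Chernoff, Bernstein and Gaussian tail bounds, each of the $O(n^2)$ bounds on a cluster size or an inner product fails with probability $e^{-\Omega(L^2)}$. The Gram bound follows by summing rows and using $n\Delta\le\epsilon d$. Summing (4) over class $s$ gives the estimate of $\|v_s\|$. ∎

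For $y_i=-s$, define $g_i=\langle v_s,\xi_i\rangle/\|v_s\|$. For each cluster $j$, let $\tau_j\ge0$ be the unique solution of
$$\tau=\sum_{i\in I_j}(g_i-\tau)_+ .$$
Put $B_j=\{i\in I_j:g_i>\tau_j\}$ and $l_j=|B_j|$. Then
$$\tau_j=\frac1{l_j+1}\sum_{i\in B_j}g_i. \tag{5}$$

**Proposition A.2.** *With probability $1-o(1)$, for all $j$ and $i\in I_j$,*
$$|g_i|\le L,\qquad \sqrt L\le l_j\le L^4,\qquad |g_i-\tau_j|\ge\gamma.$$

*Proof.* Fix $s$. Condition on cluster indices satisfying Proposition A.1(1) and on the samples of class $s$. The $g_i$ with $y_i=-s$ are then independent standard Gaussians, which gives the first bound.

Define $a$ by $N(1-\Phi(a))=L^3$, and let $a'=a-1/L$. Since $1-\Phi(a)=\Theta(\phi(a)/a)$, we have
$$a=\Theta(\sqrt L),\qquad \phi(a')=O(L^{7/2}/N),\qquad 1-\Phi(a')=O(L^3/N).$$
By Chernoff's bound, with probability $1-o(1)$ each cluster has at least $L^3/2+1$ values above $a$ and at most $L^4$ values above $a'$.

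Every $S\subseteq I_j$ satisfies $\tau_j\ge\sum_{i\in S}g_i/(|S|+1)$. Hence $\tau_j\ge a-L^{-2}$, which gives $1\le l_j\le L^4$. The same lower bound holds for the threshold $\tau^{(i)}$ computed with any one sample $i$ left out.

If $l_j=l$, then by (5) some $l$ of the values sum to at least $(l+1)a'$. This has probability at most
$$(2N)^l e^{-(l+1)^2a'^2/(2l)}\le(2N)^le^{-(l+2)a'^2/2}\le N^{-2}L^{4(l+2)}.$$
The sum of these bounds over all clusters and all $l\le\sqrt L$ is $o(1)$.

Finally, we claim that $|g_i-\tau^{(i)}|\le2|g_i-\tau_j|$. If $g_i\le\tau^{(i)}$, then $\tau_j=\tau^{(i)}$. Otherwise $\tau^{(i)}\le\tau_j<g_i$, and the defining equation gives $\tau_j\le(g_i-\tau_j)+\tau^{(i)}$. The claim follows in both cases. Since $g_i$ is independent of $\tau^{(i)}$,
$$\mathbb P\big(|g_i-\tau^{(i)}|\le2\gamma,\ \tau^{(i)}\ge a-L^{-2}\big)\le4\gamma\phi(a').$$
A union bound over the samples gives $O(k\gamma L^{7/2})=o(1)$. ∎

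### A.2 Properties of the Network Initialization

We use two standard facts about $p\times q$ matrices with independent entries.

- If the entries are standard Gaussian and $p\le q$, all singular values lie within $\sqrt p+t$ of $\sqrt q$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- If the entries are centered and bounded by one, the norm is $O(\sqrt p+\sqrt q+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5).

**Proposition A.3.** *With probability $1-o(1)$, for all $s,r,j,i$:*

1. *$U_{s,r,j}\ge1/(mkL)$, and both $|\langle\theta^{(0)}_{s,r},\mu_j\rangle|$ and $|\langle\theta^{(0)}_{s,r},\bar x_i\rangle|$ are at most $\sigma\Delta$.*
2. *$\|\Theta_s^{(0)}\|\le2\sigma\sqrt d$. The $2m\times d$ matrix $W^{(0)}$ of initial weight vectors has all singular values at least $\sigma\sqrt d/2$.*
3. *The matrix $(U_{s,r,j}-\frac12)_{r\in[m],j\in[k]}$ has norm $O(\sqrt{m+k})$, and each of its columns $u$ satisfies $\frac1m\|Hu\|_1=\frac14+o(1)$.*
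4. *The number of samples of $I_j$ that are active for $\theta^{(0)}_{s,r}$ is $N(U_{s,r,j}+O(\epsilon))$.*

*Proof.* The lower bound on the $U_{s,r,j}$ fails with probability at most $2/L$. The rest of item 1 follows from Gaussian tails, and the matrix bounds follow from the two facts above.

Since $m\ge\log^2k$, Hoeffding's inequality shows that every column has mean $o(1)$ and mean absolute value $\frac14+o(1)$. This completes item 3.

For item 4, condition on the initialization and the cluster indices. The samples in $I_j$ are active independently, each with probability $\Phi((\langle w,\mu_j\rangle+b)/\|w\|)$, where $(w,b)=\theta^{(0)}_{s,r}$. With high probability, all neurons satisfy $|b|\le\sigma L$ and $|\|w\|-\sigma\sqrt d|\le\sigma L$. The activation probability is then $U_{s,r,j}+O(L^2/\sqrt d)$. Hoeffding's inequality and a union bound finish the proof. ∎

From now on we assume the events of Propositions A.1–A.3.

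## B Proof for Section 4.1: Structure of the Trained Neurons

### B.1 Analysis of Training Dynamics

**Lemma B.1 (First Step).** *For all $s,r$,*
$$\theta^{(1)}_{s,r}=\theta^{(0)}_{s,r}+\kappa\sum_jsy^{(j)}U_{s,r,j}\,\mu_j+e_{s,r},\qquad \|e_{s,r}\|=O(\epsilon\kappa\sqrt{kd}).$$
*If $u=\mu_j$, or $u=\bar x_i$ with $i\in I_j$, then $\langle\theta^{(1)}_{s,r},u\rangle=\kappa d\,(sy^{(j)}U_{s,r,j}+O(\epsilon))$.*

*Proof.* The initial outputs are $O(\sigma\Delta)=O(\epsilon)$, so $\beta_i^{(0)}=\beta(1+O(\epsilon))$. By Proposition A.3(4), the coefficients of cluster $j$ in (1) sum to $sy^{(j)}\kappa(U_{s,r,j}+O(\epsilon))$. By the Gram bound, the noise part of the update has norm $O(\beta\sqrt{nd})=O(\epsilon\kappa\sqrt{kd})$. This proves the first claim.

For the second, take the inner product of (1) with $u$ and apply Proposition A.1(2). The result is $d$ times the coefficient sum of cluster $j$, with an error $O(\sigma\Delta+\beta d+\beta n\Delta)=O(\epsilon\kappa d)$. ∎

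**Lemma B.2 (Balanced Derivatives).** *Let $\beta^{(t)}=\max_i\beta_i^{(t)}$. For every $t\ge1$:*

1. *All own pre-activations are at least $\beta d$, and all opposite pre-activations are at most $\beta d$.*
2. *$\beta_i^{(t)}=\beta^{(t)}(1+O(\epsilon))$ and $\beta^{(t)}\le\beta$. If $t\le d$, then $\beta^{(t)}\ge\beta/2$.*

*Proof.* Let $\hat q_i=\frac1m\sum_r\langle\theta_{y_i,r},\bar x_i\rangle$. We prove item 1 by induction, together with
$$\hat q_i-\hat q_p\le10\epsilon\ \text{ if } j(i)=j(p),\qquad \hat q_i-\hat q_p\le62\epsilon\ \text{ for all } i,p. \tag{6}$$
At $t=1$ these follow from Lemma B.1, since $U_{s,r,j}\ge1/(mkL)\gg\epsilon$ and $2\kappa d\le\epsilon$.

Assume they hold at time $t$, and drop the time index from $q_i$ and $\beta_i$. Then $q_i\ge0$ and $0\le\hat q_i-q_i\le\beta d\le\epsilon$. On $[0,\infty)$, the function $-\log(1+e^q)$ has slope in $[-1,-\frac12]$. So $\beta_i\le\beta$, and the ratios $\beta_i/\beta_p$ are at most $e^{11\epsilon}$ within a cluster and $e^{63\epsilon}$ in general.

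Put $S_j=\sum_{p\in I_j}\beta_p$. By (1), (3) and (4), an own pre-activation changes by
$$d\,(S_{j(i)}+\beta_i)\pm\epsilon d\beta^{(t)}\ \in[0,2\kappa d]\subseteq[0,\epsilon]. \tag{7}$$
An opposite pre-activation changes by at most $-d\beta_i\mathbb 1(i\text{ active})+\epsilon d\beta^{(t)}$. It therefore decreases if the sample is active, and it ends below $\beta d$ otherwise. Item 1 persists.

By (7), a gap in (6) that is at least $\epsilon$ below its bound cannot cross the bound in one step. Two cases remain.

- If $j(i)=j(p)$ and $\hat q_i-\hat q_p>9\epsilon$, then $\beta_p\ge e^{4\epsilon}\beta_i$.
- If $\hat q_i-\hat q_p>61\epsilon$, then $\beta_p\ge e^{30\epsilon}\beta_i$, and $S_{j(p)}/S_{j(i)}\ge\frac{1-\epsilon}{1+\epsilon}e^{8\epsilon}\ge1$.

In both cases $S_{j(p)}\ge S_{j(i)}$ and $\beta_p-\beta_i\ge4\epsilon\beta_i\ge2\epsilon\beta^{(t)}$. By (7), the gap does not increase. This closes the induction.

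Finally, $q_i^{(t)}\le2\kappa dt\le1$ for $t\le d$, so $\beta^{(t)}\ge2\beta/(1+e)\ge\beta/2$. ∎

Now fix $s$ and let $B=\bigcup_{j\in J_{-s}}B_j$, so that $|B|\le kL^4$. Let $P$ be the orthogonal projection onto $\operatorname{span}\{\bar x_i:i\in B\}$, and write $h(z)=(\langle z,\bar x_i\rangle)_{i\in B}$. Let $K$ be block diagonal, with one block $I+\mathbf 1\mathbf 1^\top$ for each $B_j\subseteq B$.

**Lemma B.3 (The Projection).** *The Gram matrix of $(\bar x_i)_{i\in B}$ has eigenvalues in $[d/2,\,2dL^4]$. For every $z$:*

1. *$\|Pz\|\le\sqrt{2/d}\,\|h(z)\|$.*
2. *$Pz=\sum_{i\in B}\lambda_i\bar x_i$, where $\|d\lambda-K^{-1}h(z)\|_\infty=O(\epsilon\|h(z)\|_\infty)$.*
3. *If $u=\mu_j$, or $u=\bar x_i$ with $i\in I_j\setminus B$, then*
$$\langle Pz,u\rangle=\frac{\mathbb 1(j\in J_{-s})}{l_j+1}\sum_{p\in B_j}\langle z,\bar x_p\rangle+O(\epsilon\|h(z)\|_\infty).$$

*Proof.* By (4), the Gram matrix is $d(K+\Gamma)$, where $\Gamma$ is symmetric with absolute row sums at most $\epsilon$. This gives the eigenvalue bounds and item 1.

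The blocks of $K^{-1}$ are $I-\mathbf 1\mathbf 1^\top/(l_j+1)$, with absolute row sums at most $2$. The identity $d\lambda=K^{-1}(h(z)-\Gamma d\lambda)$ gives $\|d\lambda\|_\infty\le4\|h(z)\|_\infty$, and then item 2.

Finally, $\langle Pz,u\rangle=d\sum_{p\in B\cap I_j}\lambda_p\pm\epsilon d\|\lambda\|_\infty$. Item 3 follows from the same identity, because $\mathbf 1_{B_j}^\top K^{-1}=\mathbf 1_{B_j}^\top/(l_j+1)$. ∎

**Lemma B.4 (The Drift).** *Let $t\ge1$ and $\nu_t=\beta^{(t)}\|v_s\|$. Then $\|h(D_s^{(t)})\|_\infty\le2L\nu_t$, and $PD_s^{(t)}=\sum_{i\in B}\lambda_i^{(t)}\bar x_i$ with*
$$\frac{\gamma\nu_t}{2d}\le\lambda_i^{(t)}\le\frac{2L\nu_t}{d}\le\frac{\beta_i^{(t)}}2 .$$
*Every opposite sample $i\notin B$ satisfies $\langle(I-P)D_s^{(t)},\bar x_i\rangle<0$.*

*Proof.* For an opposite sample $i$, Lemma B.2(2) and Proposition A.1 give
$$\langle D_s^{(t)},\bar x_i\rangle=\beta^{(t)}\big(\langle v_s,\xi_i\rangle+O(L\sqrt{nd}+n+\epsilon n\Delta)\big)=\nu_t\big(g_i+O(\epsilon L\sqrt k)\big).$$
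By (3), $\epsilon L\sqrt k=o(\gamma)$. Lemma B.3 and (5) now show that $d\lambda_i^{(t)}$ for $i\in B$, and $\langle(I-P)D_s^{(t)},\bar x_i\rangle$ for opposite $i\notin B$, are both of the form
$$\nu_t\big(g_i-\tau_{j(i)}+o(\gamma)\big).$$
By Proposition A.2, $g_i-\tau_{j(i)}$ lies in $[\gamma,L]$ in the first case and is at most $-\gamma$ in the second. The comparison with $\beta_i^{(t)}$ holds because $L\|v_s\|/d=o(1)$. ∎

**Lemma B.5 (Pinning at the Kink).** *For every $r$ and $t\ge1$, no opposite sample outside $B$ is active for $\theta^{(t)}_{s,r}$. For every $T\ge d$, $\|P\theta^{(T)}_{s,r}\|\le\epsilon\kappa\sqrt d$.*

*Proof.* Drop the indices $s,r$. Set
$$\zeta=\beta dL^4,\qquad R=\beta\sqrt d\,k^2L^{14}.$$
By (3), $R=o(\epsilon\kappa\sqrt d)$. Choose $\omega$ in the range of $P$ with $h(\omega)=\zeta\mathbf 1$. Lemma B.3(1) gives $\|\omega\|\le R$. Our potential is the norm of
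$$z^{(t)}=P\theta^{(t)}+\omega .$$
By Lemmas B.1 and B.3, $\|z^{(1)}\|=\tilde O(\kappa\sqrt{kd})$. No opposite sample is active at time $1$. Suppose that the first claim holds at times $1,\dots,t$.

**Step 1: The potential decreases until it is $O(R)$.** Write $h=h(\theta^{(t)})$. By (1),
$$z^{(t+1)}-z^{(t)}=\sum_{i\in B}a_i\bar x_i,\qquad a_i=\lambda_i^{(t)}-\beta_i^{(t)}\mathbb 1(h_i\ge0).$$
Since $|a_i|\le\beta$, this step has norm at most $R$ and squared norm at most $2\zeta\sum_i|a_i|$. Active samples have $a_i\le-\lambda_i^{(t)}$, and inactive samples have $a_i=\lambda_i^{(t)}$. Hence
$$
\begin{aligned}
\|z^{(t+1)}\|^2-\|z^{(t)}\|^2
&\le2\sum_{i\in B}\big(a_ih_i+\zeta(a_i+|a_i|)\big)\\
&\le-2\sum_{i\in B}\lambda_i^{(t)}|h_i|+4\zeta\sum_{i\in B}\lambda_i^{(t)}\\
&\le-\frac{\nu_t}{d}\Big(\gamma\sqrt{d/2}\,\|P\theta^{(t)}\|-8\zeta kL^5\Big).
\end{aligned}
$$
Note that $\zeta kL^5=\gamma\sqrt d\,R/L$. If $\|z^{(t)}\|\ge2R$, then $\|P\theta^{(t)}\|\ge\|z^{(t)}\|/2$, and the last bracket is at least $\gamma\sqrt d\,\|z^{(t)}\|/4$. The norm then drops by at least $\gamma\nu_t/(8\sqrt d)$. Otherwise $\|z^{(t+1)}\|\le3R$. Applying this at each time up to $t$ gives
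$$\|z^{(t+1)}\|\le\max\Big\{3R,\ \|z^{(1)}\|-\frac{\gamma}{8\sqrt d}\sum_{t'=1}^t\nu_{t'}\Big\}. \tag{8}$$
In particular, $\|h(\theta^{(t+1)})\|_\infty=\tilde O(\kappa d\sqrt k)$.

**Step 2: Samples outside $B$ stay inactive.** Let $j\in J_{-s}$ and $i\in I_j\setminus B$. By the induction hypothesis,
$$\theta^{(t+1)}=(I-P)\theta^{(1)}+\sum_{t'=1}^t(I-P)D_s^{(t')}+P\theta^{(t+1)}. \tag{9}$$
Take the inner product of each term with $\bar x_i$.

- The first gives $-\kappa d\,(U_{s,r,j}/(l_j+1)+O(\epsilon))$, by Lemmas B.1 and B.3(3).
- The second is negative, by Lemma B.4.
- The third is at most $\beta d+\tilde O(\epsilon\kappa d\sqrt k)$, by Lemmas B.2(1) and B.3(3) and Step 1.

By (3),
$$\langle\theta^{(t+1)},\bar x_i\rangle\le\kappa d\Big(-\frac1{2mkL^5}+\tilde O(\epsilon\sqrt k)\Big)<0 .$$
This closes the induction, so (8) and (9) hold for all $t$.

**Step 3: Time $d$ suffices.** By Lemma B.2(2),
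$$\frac{\gamma}{8\sqrt d}\sum_{t=1}^{d-1}\nu_t=\Omega(\gamma\kappa d\sqrt k).$$
This exceeds $\|z^{(1)}\|$, because $\gamma\sqrt d\ge n$. For $T\ge d$, (8) therefore gives $\|P\theta^{(T)}\|\le4R\le\epsilon\kappa\sqrt d$. ∎

### B.2 Proof of Theorem 4.4

**Item 1.** Put $\Lambda=N\sum_{t=1}^{T-1}\beta^{(t)}=\Omega(\kappa d)$. The computation in Lemma B.1 gives
$$D_s^{(t)}=N\beta^{(t)}\Big(\sum_{j\in J_s}\mu_j+O(\epsilon\sqrt{kd})\Big).$$
Lemmas B.3 and B.4 give $\|PD_s^{(t)}\|=\tilde O(N\beta^{(t)}k)$. Also $\|\theta^{(1)}_{s,r}\|=O(\kappa mk\sqrt d)$. Substituting these bounds and Lemma B.5 into (9) proves item 1.

**Item 2.** Centering cancels the drift term in (9), since that term does not depend on $r$. Let $V'=(U_{s,r,j}-\frac12)_{r\in[m],j\in J_{-s}}$. By Lemma B.1,
$$E_s=-\kappa HV'M_{-s}(I-P)+HF,$$
where row $r$ of $F$ is
$$-P\theta^{(0)}_{s,r}-\kappa\sum_{j\in J_s}U_{s,r,j}P\mu_j+(I-P)e_{s,r}+P\theta^{(T)}_{s,r}.$$
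By Lemma B.3(1), the first two terms have norm $\tilde O(\kappa mk^{3/2})$. The last two have norm $O(\epsilon\kappa\sqrt{kd})$. Thus every row of $F$ has norm $o(\kappa\sqrt d)$, and $HF$ satisfies both required bounds.

For $j\in J_{-s}$, the average of $\bar x_i$ over $B_j$ lies in the range of $P$. Therefore
$$(I-P)\mu_j=-(I-P)\frac1{l_j}\sum_{i\in B_j}\bar\xi_i .$$
For a unit vector $a$, the Gram bound gives
$$\Big\|\sum_{j\in J_{-s}}a_j(I-P)\mu_j\Big\|^2\le2d\sum_j\frac{a_j^2}{l_j}\le\frac{2d}{\sqrt L}.$$
Since $\|V'\|=O(\sqrt{m+k})$, the bound on $\|E_s\|$ follows.

Finally, let $z$ be row $r$ of $V'M_{-s}$. Then $h_p(z)=d(V'_{r,j(p)}+O(\epsilon))$. By Lemma B.3(3), $\langle(I-P)z,\mu_j\rangle$ equals $dV'_{r,j}/(l_j+1)+O(\epsilon d)$ for $j\in J_{-s}$, and it is $O(\epsilon d)$ for $j\in J_s$. Both are $o(d)$. Multiplication by $H$ at most doubles the sup norm, which completes the proof. ∎

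## C Proof for Section 4.2: Robustness of the Centered Network

### C.1 An Inequality for Uniform Variables

Define $\psi(a)=\mathbb E|\sum_ja_jX_j|$, where the $X_j$ are independent and uniform on $[-\frac12,\frac12]$. The upper bound below is classical (Latała and Oleszkiewicz, 1995), as is the passage to the sphere in its proof (König and Kwapień, 2001). We include the argument because we also need a stability estimate.

**Lemma C.1.** *We have $\|a\|_\infty\le4\psi(a)\le\|a\|$. If $\|a\|=1$, then $1-\|a\|_\infty^2=O\big(\sqrt{1-4\psi(a)}\big)$.*

*Proof.* The lower bound is Jensen's inequality, applied conditionally on one $X_j$.

Let $\|a\|=1$, and let the $Y_j$ be independent and uniform on the unit sphere of $\mathbb R^3$. A coordinate of $Y_j$ has the law of $2X_j$. The sum $\sum_ja_jY_j$ is rotation invariant, so its length $Z$ satisfies
$$4\psi(a)=\mathbb EZ\le(\mathbb EZ^2)^{1/2}=1 .$$
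Expanding $Z^2$ gives $\mathbb E(Z^2-1)^2=\frac23(1-\sum_ja_j^4)\ge\frac23(1-\|a\|_\infty^2)$. By Cauchy–Schwarz,
$$\mathbb E(Z^2-1)^2\le\big(\mathbb E(Z-1)^2\big)^{1/2}\big(\mathbb E(Z+1)^6\big)^{1/2}.$$
The first expectation on the right equals $2(1-4\psi(a))$. The second is $O(1)$ by Hoeffding's inequality. ∎

### C.2 Proof of Theorem 4.5

Let $x=\mu_j+\xi$ be a test point with label $y$. The bounds on $\xi$ below hold with probability $1-\exp(-\Omega(\log^2d))$.

**Item 1.** Let $f_{\rm avg}(u)=\sum_ss\,\langle\sum_{j'\in J_s}\mu_{j'},u\rangle_+$. We have $\|\bar x\|\le2\sqrt d$ and $|\langle\xi,\sum_{j'\in J_s}\mu_{j'}\rangle|\le\sqrt{kd}\log d$. By Theorem 4.4(1), for all $\|\rho\|\le\sqrt d$,
$$f_{\theta^{(T)}}(x+\rho)=\Lambda\big(f_{\rm avg}(\mu_j+\rho)+o(d)\big).$$
The function $f_{\rm avg}$ is $\sqrt{kd}$-Lipschitz, and $yf_{\rm avg}(\mu_j)=d$. This proves the robustness claim.

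For the attack, take $\rho=-\frac{(1+\alpha)y}{k}\sum_{j'}y^{(j')}\mu_{j'}$, the direction used by Li et al. It has norm $(1+\alpha)\sqrt{d/k}$, and $yf_{\rm avg}(\mu_j+\rho)\le-d\min\{\alpha,\frac1{1+c}\}$.

**Item 2.** Theorem 4.4(2) and Proposition A.3 give
$$\|\tilde\Theta_s\|=O\big(\kappa\sqrt{d(m+k+\chi^2)}\big)=O(\kappa mk\sqrt d). \tag{10}$$
Gaussian tails then give $\|\tilde\Theta_s\bar\xi\|_\infty=O(\kappa mk\sqrt d\log d)=o(\kappa d)$. For $u\in\mathbb R^d$, define
$$G(u)=\frac1{2m}\big(\|\tilde\Theta_+u\|_1-\|\tilde\Theta_-u\|_1\big).$$
By (2), simultaneously for all $\rho$,
$$\tilde f(x+\rho)=G(\mu_j+\rho)+o(\kappa d). \tag{11}$$

Up to entrywise errors $o(\kappa d)$, the vector $\tilde\Theta_y\mu_j$ is $\kappa d$ times column $j$ of $HV_y$, and $\tilde\Theta_{-y}\mu_j$ is zero. Proposition A.3(3) gives
$$yG(\mu_j)=\big(\tfrac18+o(1)\big)\kappa d .$$
By (10), $G$ has Lipschitz constant at most $\max_s\|\tilde\Theta_s\|/\sqrt m=O(\kappa d/\delta_{\rm cen})$. For a small enough constant $c_0$, (11) shows that $y\tilde f(x+\rho)>0$ whenever $\|\rho\|\le c_0\delta_{\rm cen}$.

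**Item 3.** Assume $k+\chi^2=o(m)$. Let $V_{s,r}$ be the rows of $V_s$, and let $\varepsilon_r$ be independent random signs. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbb E\sup_{\|a\|\le1}\Big|\tfrac1m\|V_sa\|_1-\psi(a)\Big|\le\frac4m\,\mathbb E\Big\|\sum_r\varepsilon_rV_{s,r}\Big\|=O(\sqrt{k/m}).$$
Also $\mathbb E\|(I-H)V_s\|_F^2\le k/12$. By Markov's inequality, with probability $1-o(1)$ the supremum is $o(1)$ and $\|(I-H)V_s\|=o(\sqrt m)$. This event does not depend on $T$.

Theorem 4.4(2) now yields $\|\tilde\Theta_s-\kappa V_sM_s\|=o(\kappa\sqrt{dm})$. Thus, uniformly in $u$,
$$G(u)=\frac\kappa2\big(\psi(M_+u)-\psi(M_-u)\big)+o(\kappa\sqrt d\,\|u\|). \tag{12}$$
For $\|\rho\|\le\sqrt d$, Lemma C.1 and the orthogonality of the features give
$$
\begin{aligned}
yG(\mu_j+\rho)&\ge\frac\kappa8\big(d-|\langle\rho,\mu_j\rangle|-\|M_{-y}\rho\|\big)-o(\kappa d)\\
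&\ge\frac\kappa8\big(d-\sqrt{2d}\,\|\rho\|\big)-o(\kappa d).
\end{aligned}
$$
If $\|\rho\|\le(1-\alpha)\sqrt{d/2}$, this is at least $(\alpha/8-o(1))\kappa d$. Item 3 follows from (11).

**Item 4.** By (10), the centered biases are $o(\kappa d)$. Hence $\tilde f(u)=G(u)+o(\kappa d)$ for every input $u$. On the sphere $\|u\|=\sqrt d$, (12) and Lemma C.1 give $s\tilde f(u)\le(1+o(1))\kappa d/8$. They also give asymptotic equality within distance $o(\sqrt d)$ of each $\pm\mu_j$ with $j\in J_s$.

Conversely, suppose $s\tilde f(u)\ge(1-o(1))\kappa d/8$. Then $a=M_su/d$ satisfies $\|a\|\le1$ and $4\psi(a)\ge1-o(1)$. Lemma C.1 gives first $\|a\|=1-o(1)$, and then $\|a\|_\infty=1-o(1)$. So $u=\pm\mu_j+o(\sqrt d)$ for some $j\in J_s$.

Finally, centering $\theta^{(T)}-\theta^{(0)}$ removes the term $H\Theta_s^{(0)}$ from Theorem 4.4(2). That term is the only source of $\chi$ in items 2–4. ∎

## D Proof for Section 4.3: Limits of Data-Free Repair

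*Proof of Theorem 4.6.* Let $\Pi$ be the orthogonal projection of $\mathbb R^d$ onto the span of the $2m$ trained weight vectors.

**Step 1: The span captures little of a typical feature.** We show that, on the events of Appendix A,
$$\frac1k\sum_j\|\Pi\mu_j\|^2=O\big((\delta^*)^2\big). \tag{13}$$
By orthogonality, the left side is at most $d\min\{1,2m/k\}\le3dm/(m+k)$. This proves (13) when $\chi^2\le C_0(m+k)$, for any fixed constant $C_0$.

Suppose instead that $\chi^2>C_0(m+k)$. Let $\tilde W$ be the $2m\times d$ matrix of centered weight vectors, and let $\tilde\Pi$ project onto its row space. Every vector in that space is $\tilde W^\top a$ for some $a\in\mathbb R^{2m}$ whose two halves each sum to zero. For such $a$, Theorem 4.4(2) and Proposition A.3 give
$$\|\tilde W^\top a\|\ge\Big(\frac{\sigma\sqrt d}2-O\big(\kappa\sqrt{d(m+k)}\big)\Big)\|a\|\ge\frac{\sigma\sqrt d}{4}\|a\|,$$
provided $C_0$ is large. The entries of $\tilde W\mu_j$ are $O(\kappa d)$. Therefore
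$$\|\tilde\Pi\mu_j\|=\max_a\frac{\langle a,\tilde W\mu_j\rangle}{\|\tilde W^\top a\|}=O\Big(\frac{\sqrt{dm}}{\chi}\Big)=O(\delta_{\rm cen}).$$
The trained weights span this row space together with the two mean weight vectors. So $\Pi-\tilde\Pi$ is a projection of rank at most two, and it adds at most $2d/k$ to the left side of (13). This proves (13).

**Step 2: A short perturbation removes the span.** For a test point $x$, define
$$\hat x=\sqrt{2d}\,\frac{x-\Pi x}{\|x-\Pi x\|}.$$
Then $\|x-\hat x\|\le2\|\Pi x\|+\big|\|x\|-\sqrt{2d}\big|$. Given a run satisfying (13),
$$\mathbb E\|\Pi x\|^2\le O\big((\delta^*)^2\big)+2m,\qquad \mathbb E\big(\|x\|-\sqrt{2d}\big)^2\le\frac{\operatorname{Var}\|x\|^2}{2d}=3 .$$
We have $m\le d/k\le(\delta^*)^2$, and (13) fails with probability $o(1)$. By Markov's inequality, $\mathbb P(\|x-\hat x\|>C\delta^*)\le\alpha$ for a large enough constant $C$.

**Step 3: The perturbed point carries no information about the label.** Gradient descent commutes with orthogonal transformations of $\mathbb R^d$. The features, noise and initialization have orthogonally invariant laws. So the joint law of $(\theta^{(T)},x,y)$ is unchanged when one orthogonal map is applied to $x$ and to all weight vectors.

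Given $(\theta^{(T)},y)$, the law of $x$ is therefore invariant under the orthogonal maps that fix every weight vector. It follows that $\hat x$ is uniform on the sphere of radius $\sqrt{2d}$ in $\ker\Pi$, whatever the value of $y$. The test label is also independent of $\theta^{(T)}$, so it is independent of the pair $(\theta^{(T)},\hat x)$. Consequently,
$$\mathbb P\big(\mathcal R(\theta^{(T)},\hat x)=y\big)\le\max_s|J_s|/k .$$
If $x$ is classified robustly at radius $C\delta^*$, then either $\mathcal R(\theta^{(T)},\hat x)=y$ or $\|x-\hat x\|>C\delta^*$. Adding the two probabilities proves the theorem. ∎
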